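\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assume}{Assumption}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{rem}{Remark}[subsection]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\bz}{\mathbf z}
\newcommand{\cc}{\mathfrak c}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\allowdisplaybreaks

\begin{document}

\title{{\bf The minimax rate and the exact constant for integrated volatility under endogenous noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately integrated volatility can be estimated when the microstructure noise depends in an unknown way on the past of the efficient price. Even for i.i.d.\ Gaussian noise of known variance, the minimax rate is $n^{-1/6}$ rather than $n^{-1/4}$, and the initial-noise-adjusted SIML estimator attains it. We also find the exact constant. Over adapted noises whose second moments are dominated by those of a white noise of variance $\nu$, the minimax half-length of a confidence interval with error probability $\Phi(-z)$ on each side is asymptotically
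\[
\Big\{\cc\, z^2\sqrt\nu\,\Big(\int_0^1\sigma_t^{5/2}dt\Big)^2\Big\}^{1/3}n^{-1/6},\qquad \cc\approx33.02 .
\]
The constant comes from an extremal problem for bounded analytic functions, which we solve explicitly. A feasible weighted SIML estimator attains the bound, for continuous stochastic volatility with no further smoothness.
\end{abstract}

\section{Introduction}

\subsection{Volatility estimation under endogenous noise: a literature review}

Consider, on a filtered probability space $(\Omega,\F,\{\F_t\}_{0\le t\le1},\PP)$ carrying a Wiener process $W$, the efficient log-price
\begin{equation*}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s .
\end{equation*}
The integrated volatility $V=\int_0^1\sigma_t^2dt$ is to be estimated from
\begin{equation}\label{eq:model}
Y_k=X_{t_k}+v_k,\qquad t_k=k/n,\quad k=0,\dots,n-1 .
\end{equation}
The classical efficiency theory for this problem makes two separate assumptions:
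\begin{equation}\label{eq:classical}
\text{(I) the $v_k$ are i.i.d.\ $N(0,\nu)$};\qquad\text{(II) $(v_k)$ is independent of $X$}.
\end{equation}
Under \eqref{eq:classical}, Gloter and Jacod \cite{GJ} showed that the optimal rate is $n^{-1/4}$. Rei\ss\ \cite{Reiss} identified the optimal asymptotic variance $8\sqrt\nu\int_0^1\sigma_t^3dt$ and attained it by a blockwise spectral estimator, which Altmeyer and Bibinger \cite{AB} extended to stochastic volatility. Slower rates, such as the rate $n^{-1/6}$ of the two-scales estimator \cite{ZMA}, are therefore regarded as suboptimal.

Assumption (II) is contradicted both by data and by economic models. Hansen and Lunde \cite{HL} found that the noise is correlated with efficient returns, and Diebold and Strasser \cite{DS} derived such correlations from models of trading. Any delay in the adjustment of prices to news, as in Amihud and Mendelson \cite{AM}, makes the noise depend on past returns. Such noise is called \emph{endogenous}.

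Several estimators tolerate particular forms of endogeneity. Kalnina and Linton \cite{KL} modify the two-scales estimator for a specified form of correlation between noise and returns. Barndorff-Nielsen, Hansen, Lunde and Shephard \cite{BHLS} obtain the rate $n^{-1/5}$, and Varneskov \cite{Var} the rate $n^{-1/4}$, under decay conditions on the covariances between noise and returns. At the other extreme, $V$ is not identified if the noise may itself contain a semimartingale; see Chen and Mykland \cite[Section 7.2]{CM}. These results leave open what can be achieved if (I) is kept and (II) is simply removed.

\subsection{The initial-noise-adjusted SIML estimator}

The separating information maximum likelihood (SIML) method of Kunitomo and Sato uses only the lowest frequencies of the returns. Robustness, including robustness to lagged price adjustment, is one of its main motivations \cite{KSK}. Akahori, Namba and Watanabe \cite{ANW} observed that the original cosine version is inconsistent when $v_0\ne0$, and proposed the sine version
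\begin{equation}\label{eq:siml}
\hat V_{n,m}=\frac2m\sum_{\ell=1}^m\Big(\sum_{k=1}^{n-1}\sin\frac{\pi\ell k}{n}\,\Delta Y_k\Big)^2,
\qquad \Delta Y_k=Y_k-Y_{k-1}.
\end{equation}
Okamoto \cite{Oka} proved that $\hat V_{n,m}$ is consistent for $m=o(n^{1/2})$. Under Malliavin regularity of $\sigma$, that paper also gives a stable limit theorem at the scale $\sqrt m$ for $m=o(n^{2/5})$, and for $m=o(n^{1/2})$ after a bias correction. The noise there is i.i.d.\ and independent of $X$.

Our starting point is the difference lemma of \cite{Oka}. It shows that the noise enters \eqref{eq:siml} only through its coordinates in an orthonormal system, with no boundary terms. Consequently the estimator can be controlled without any knowledge of the joint law of noise and price. In the decomposition into signal, cross and pure-noise terms, only the cross term is affected by (II). It is negligible in \cite{Oka}, but without (II) it determines the rate.

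\subsection{Minimax theory without independence}

We replace (II) by the requirement that the noise does not anticipate the future: $v_k$ is $\F_{t_k}$-measurable. The results are as follows.

\begin{enumerate}[{\bf (a)}]
\item ({\it the rate}): Under (I), even with $\nu$ known and $\sigma$ constant, the minimax rate is $n^{-1/6}$. It is attained by \eqref{eq:siml} with $m\asymp n^{1/3}$. Moreover, any given estimator fails to attain any given faster rate at a generic \emph{fixed} model with summable noise--return covariances (Theorems \ref{thm:upper} and \ref{thm:lower}).

\item ({\it the exact constant}): Let $y\approx0.8087$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:y}
\tan\frac{\pi y}2=\frac\pi4\,y(y+1)(y+2),
\end{equation}
and put
\begin{equation}\label{eq:c}
\cc=6\pi(1+y)^3\cos\frac{\pi y}2\approx33.02,\qquad R(\sigma)=\int_0^1\sigma_t^{5/2}dt .
\end{equation}
Consider adapted noises dominated by a white noise of variance $\nu$, in the sense of Assumption \ref{ass:N}. The smallest $r$ for which overestimation and underestimation by more than $rn^{-1/6}$ can each be held to asymptotic probability $\Phi(-z)$, locally uniformly in $\sigma$, is given by
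\[
r^3=\cc\,z^2\sqrt\nu\,R(\sigma)^2
\]
(Theorem \ref{thm:minimax}). Here $z>0$ and $\Phi$ is the standard normal distribution function.

\item ({\it feasible inference}): A blockwise weighted version of \eqref{eq:siml} gives confidence intervals of this length (Theorems \ref{thm:clt} and \ref{thm:ci}). Drift, leverage and rough volatility are allowed, and no Malliavin regularity is needed. The dependence of the noise on the past may be nonlinear and nonstationary.
\end{enumerate}

Thus (b) is the counterpart, without (II), of the bound $8\sqrt\nu\int\sigma^3$. The upper bound in (a) is elementary. To our knowledge the lower bounds, the constant and the optimal weights are new.

Several ideas are borrowed. Blockwise spectral statistics with locally chosen weights are due to Rei\ss\ \cite{Reiss}. The criterion in (b) is that of Huber \cite{Huber}. Matching a worst-case bias bound with a hardest two-point problem is the method of Donoho \cite{Donoho}; see also Armstrong and Koles\'ar \cite{AK}. Section 3 uses spectral factorization and the duality of extremal problems in Hardy spaces \cite{Duren}.

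\subsection{Organization of the present paper}

Section 2 states the assumptions and proves the results on the rate. Section 3 constructs the optimal weight together with the least favourable causal filter. Section 4 proves the limit theorem for the weighted estimator and the matching lower bound. Section 5 summarizes the results and their scope.

\section{The optimal rate}

\subsection{Setting and assumptions}

The filtration satisfies the usual conditions, and $\F_0$ supports a sequence of independent standard Gaussian variables. An estimator is any Borel function of the observations \eqref{eq:model}. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Fix $\Lambda>1$, $\nu>0$ and $L\ge2\nu^2$. Constants $C$ do not depend on $n$ or on the particular noise.

\begin{assume}[Signal]\label{ass:S}
The processes $b$ and $\sigma$ are progressively measurable, $|b|\le\Lambda$, and $\Lambda^{-1}\le\sigma\le\Lambda$.
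\end{assume}

\begin{assume}[Noise]\label{ass:N}
The vector $v=(v_0,\dots,v_{n-1})^\top$, which may depend on $n$, satisfies:
\begin{enumerate}[{\rm(N1)}]
\item[{\rm(N1)}] $v_k$ is $\F_{t_k}$-measurable;
\item[{\rm(N2)}] $\E(u^\top v)^2\le\nu|u|^2$ for all $u\in\mathbb R^n$;
\item[{\rm(N3)}] $\operatorname{Var}(v^\top Mv)\le L\|M\|_F^2$ for all symmetric matrices $M$.
\end{enumerate}
\end{assume}

Conditions (N2) and (N3) concern only the marginal law of $v$. They hold for centered Gaussian vectors with covariance at most $\nu I$. They also hold for centered i.i.d.\ variables with variance $\nu$ and fourth moment at most $L$. Note that (N2) extends to complex $u$.

\subsection{The sine transform and the upper bound}

Take a block of $N\ge2$ consecutive observations $Y_{k_0},\dots,Y_{k_0+N-1}$. Put $h=N/n$, $I=(t_{k_0},t_{k_0}+h]$ and $\lambda_\ell=\pi\ell/N$. For $1\le\ell<N$ let
\[
f_\ell(t)=\sqrt{2/h}\,\sin(k\lambda_\ell),\qquad t\in(t_{k_0+k-1},t_{k_0+k}],\quad 1\le k\le N .
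\]
These functions are orthonormal in $L^2(I)$. Summation by parts, as in \cite{Oka}, gives
\begin{equation}\label{eq:z}
\bz_\ell:=\sqrt{\frac2h}\sum_{k=1}^{N-1}\sin(k\lambda_\ell)\Delta Y_{k_0+k}=\xi_\ell+\eta_\ell,
\end{equation}
where
\begin{gather*}
\xi_\ell=\xi_\ell^b+\xi_\ell^\sigma=\int_If_\ell\, b\,dt+\int_If_\ell\,\sigma\,dW,\\
\eta_\ell=-2\sqrt n\,\sin\frac{\lambda_\ell}2\;\tilde v_\ell,\qquad
\tilde v_\ell=\sqrt{\frac2N}\sum_{k=0}^{N-1}\cos\big((k+\tfrac12)\lambda_\ell\big)v_{k_0+k}.
\end{gather*}
The cosine vectors defining the $\tilde v_\ell$ are orthonormal as well. Bessel's inequality, the It\^o isometry and (N2) yield
\begin{equation}\label{eq:basic}
\sum_\ell(\xi^b_\ell)^2\le\Lambda^2h,\qquad \E(\xi_\ell^\sigma)^2\le\Lambda^2,\qquad
\E\tilde v_\ell^2\le\nu,\qquad \E\eta_\ell^2\le\nu n\lambda_\ell^2 .
\end{equation}

For a vector $p=(p_1,\dots,p_{N-1})$ set
\[
\mathcal D_p(s,u)=h\sum_\ell p_\ell f_\ell(s)f_\ell(u),\qquad
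\TV(p)=|p_{N-1}|+\sum_{\ell<N-1}|p_{\ell+1}-p_\ell| .
\]
For bounded progressively measurable $\vartheta,\vartheta'$ set
\[
\mathcal M(p;\vartheta,\vartheta')=2\int_I\Big(\int_{t_{k_0}}^s\mathcal D_p(s,u)\vartheta_u\,dW_u\Big)\vartheta'_s\,dW_s .
\]

\begin{lemma}\label{lem:quad}
Let $p$ be $\F_{t_{k_0}}$-measurable, with $|p|\le p_*$ for a constant $p_*$. Then
\begin{gather}
h\sum_\ell p_\ell\Big(\int_If_\ell\,\vartheta\,dW\Big)^2=\int_I\mathcal D_p(s,s)\vartheta_s^2\,ds+\mathcal M(p;\vartheta,\vartheta),\label{eq:ito}\\
\|\mathcal M(p;\vartheta,\vartheta')\|_2\le Chp_*\big\|\sup_I|\vartheta|\big\|_4\big\|\sup_I|\vartheta'|\big\|_4,\label{eq:M}\\
\int_I\Big|\mathcal D_p(s,s)-\sum_\ell p_\ell\Big|ds\le Ch\TV(p)\log N.\label{eq:diag}
\end{gather}
\end{lemma}

\begin{proof}
Identity \eqref{eq:ito} is It\^o's formula. For \eqref{eq:M}, condition on $\F_{t_{k_0}}$. Apply the It\^o isometry to the outer integral, then Cauchy--Schwarz, and then the Burkholder--Davis--Gundy inequality to the fourth moment of the inner integral. The bound follows from $\iint_{I^2}\mathcal D_p^2=h^2|p|^2$.

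On the $k$-th subinterval, $\mathcal D_p(s,s)-\sum p_\ell=-\sum p_\ell\cos(2\pi k\ell/N)$. By Abel summation its modulus is at most $\TV(p)/\sin(\pi k/N)$ for $k<N$. For $k=N$ it is at most $N\TV(p)$. Summing over $k$ proves \eqref{eq:diag}.
\end{proof}

\begin{lemma}\label{lem:block}
Under Assumption \ref{ass:S} and {\rm(N2)}, for every integer $1\le m<N$,
\[
\E\Big|\frac1m\sum_{\ell=1}^m\bz_\ell^2-\frac1h\int_I\sigma_t^2dt\Big|
\le C\Big(\frac1{\sqrt m}+\frac{\log N}m+\frac{m\sqrt n}N+\frac{m^2n}{N^2}\Big).
\]
If $v$ is independent of the increments of $X$, the third term can be replaced by $\sqrt{mn}/N$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:quad} with $p_\ell=m^{-1}\mathbf 1_{\{\ell\le m\}}$ bounds the error of $m^{-1}\sum(\xi_\ell^\sigma)^2$ by the first two terms. By \eqref{eq:basic} and Cauchy--Schwarz, replacing $\xi^\sigma_\ell$ by $\xi_\ell$ costs at most $Cm^{-1/2}$. Again by \eqref{eq:basic}, the expectations of $m^{-1}\sum|\xi_\ell\eta_\ell|$ and $m^{-1}\sum\eta_\ell^2$ are bounded by the last two terms. Under independence, (N2) can be applied conditionally on the $\xi_\ell$. It gives $\E(\sum\xi_\ell\eta_\ell)^2\le\nu n\sum\lambda_\ell^2\,\E\xi_\ell^2\le Cnm^3/N^2$.
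\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption \ref{ass:S} and {\rm(N2)}, whatever the dependence between $v$ and $X$, the estimator \eqref{eq:siml} with $m=\lfloor n^{1/3}\rfloor$ satisfies $\E|\hat V_{n,m}-V|\le Cn^{-1/6}$, where $C=C(\Lambda,\nu)$.
\end{theorem}

\begin{proof}
Take $N=n$ in Lemma \ref{lem:block}.
\end{proof}

\subsection{Gaussian models with adapted noise}\label{sec:gauss}

All lower bounds use the following models. Let $\Sigma=\diag(\sigma_1^2,\dots,\sigma_{n-1}^2)$ be positive definite and let $\mathcal V$ be a symmetric $n\times n$ matrix. Let $H=(H_{kq})$, $0\le k<n$, $1\le q<n$, satisfy
\begin{equation}\label{eq:feasible}
H_{kq}=0\quad(q>k),\qquad H\Sigma^{-1}H^\top\preceq\mathcal V .
\end{equation}
Take $b=0$, and let the volatility be $\sigma_k$ on $(t_{k-1},t_k]$ and $\sigma_{n-1}$ on $(t_{n-1},1]$. Write $x=(\sqrt n(X_{t_k}-X_{t_{k-1}}))_{k=1}^{n-1}$. With an $\F_0$-measurable standard Gaussian vector $x'$, put
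\[
v=H\Sigma^{-1}x+(\mathcal V-H\Sigma^{-1}H^\top)^{1/2}x' .
\]
Then (N1) holds, $v\sim N(0,\mathcal V)$ and $\operatorname{Cov}(v,x)=H$. We normalize the price level by $X_0=-v_0$, so that the data are equivalent to the increments $\Delta Y$. Let $D$ be the $(n-1)\times n$ difference matrix, $(Dv)_k=v_k-v_{k-1}$. Then $\sqrt n\Delta Y=x+\sqrt nDv$ is centered Gaussian with covariance
\begin{equation}\label{eq:cov}
\mathbf C(\Sigma,\mathcal V,H)=\Sigma+nD\mathcal VD^\top+\sqrt n\,(DH+H^\top D^\top).
\end{equation}
This expression is linear in $(\Sigma,\mathcal V,H)$. For $\mathcal V=\nu I$ and $H=0$ it is the covariance under \eqref{eq:classical}.

\begin{lemma}[Two-point bound]\label{lem:two}
Let $P_0=N(0,\mathbf C)$ and $P_\pm=N(0,\mathbf C\pm Q)$, where all matrices depend on $n$. Suppose that $\mathbf C\succeq S^2$ for a positive diagonal matrix $S$, and that
\[
\|S^{-1}QS^{-1}\|\to0,\qquad\limsup_n\|S^{-1}QS^{-1}\|_F^2\le2z^2<\infty .
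\]
Then $P_\pm$ are contiguous to $P_0$. If $V_+-V_->2\delta_n$, then all estimators $T_n$ satisfy
\[
\liminf_n\max\{P_-(T_n-V_->\delta_n),\,P_+(T_n-V_+<-\delta_n)\}\ge\Phi(-z).
\]
\end{lemma}

\begin{proof}
Let $d_k$ be the eigenvalues of $\mathbf C^{-1/2}Q\mathbf C^{-1/2}$. Since $\|S\mathbf C^{-1/2}\|\le1$, we have $\max|d_k|\to0$. Passing to subsequences, we may assume $\sum d_k^2\to2z_0^2$ with $0\le z_0\le z$. Under $P_0$, with independent standard Gaussian $\zeta_k$,
\[
\log\frac{dP_\pm}{dP_0}=\frac12\sum_k\Big\{\frac{\pm d_k\zeta_k^2}{1\pm d_k}-\log(1\pm d_k)\Big\}
=\pm\frac12\sum_kd_k(\zeta_k^2-1)-\frac{z_0^2}2+o_p(1).
\]
By Lyapunov's theorem, $\frac12\sum d_k(\zeta_k^2-1)$ converges in law to $N(0,z_0^2)$. Le Cam's first lemma gives contiguity. Le Cam's third lemma and the Neyman--Pearson lemma show that the least sum of the two errors in testing $P_-$ against $P_+$ tends to $2\Phi(-z_0)$; see \cite[Chapter 6]{vdV}. Apply this to the test $\{T_n>(V_++V_-)/2\}$.
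\end{proof}

\subsection{The lower bound for i.i.d.\ noise}

Let
\[
\Theta=\{(c,\kappa)\in(0,\infty)\times\ell^1:\ \|\kappa\|_1^2<c\nu\},\qquad \kappa=(\kappa_d)_{d\ge0}.
\]
This is an open subset of a Banach space. Let $P_{c,\kappa}$ be the model with $\Sigma=cI$, $\mathcal V=\nu I$ and $H_{kq}=\kappa_{k-q}\mathbf 1_{\{k\ge q\}}$. Condition \eqref{eq:feasible} holds because $\|H\|\le\|\kappa\|_1$. In each of these models $V=c$, the noise is i.i.d.\ $N(0,\nu)$, and the noise--return correlations do not depend on $n$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $T_n$ be any sequence of estimators.
\begin{enumerate}
\item[{\rm(i)}] For every nonempty open $\mathcal U\subset\Theta$ there is $r>0$, independent of $(T_n)$, such that
\[
\liminf_n\sup_{(c,\kappa)\in\mathcal U}P_{c,\kappa}(|T_n-c|>rn^{-1/6})\ge\tfrac13 .
\]
\item[{\rm(ii)}] If $r_n/n^{1/6}\to\infty$, the set of $(c,\kappa)$ at which $r_n(T_n-c)$ is bounded in probability is meagre in $\Theta$.
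\item[{\rm(iii)}] Suppose that $T_n-c=o_p(n^{-1/6})$ at some point of $\Theta$. Then, for every neighbourhood $\mathcal U$ of that point and every $r>0$, the supremum in {\rm(i)} tends to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $(c,\kappa)\in\mathcal U$. For $\varepsilon,\theta>0$ put $\omega=\theta n^{-2/3}$ and
\[
c_\pm=c\pm2\varepsilon\omega\sqrt n=c\pm2\varepsilon\theta n^{-1/6},\qquad
\kappa_{\pm,d}=\kappa_d\mp\varepsilon\omega(1-\omega)^d .
\]
We have $\|\kappa_\pm-\kappa\|_1=\varepsilon$. Hence $\varepsilon$ can be fixed so that, for every $\theta$, both points lie in $\mathcal U$ for large $n$. By \eqref{eq:cov} the two covariances are $\mathbf C\pm Q$, where $\mathbf C$ belongs to $(c,\kappa)$ and
\[
Q_{kk}=0,\qquad Q_{kq}=\varepsilon\sqrt n\,\omega^2(1-\omega)^{|k-q|-1}\quad(k\ne q).
\]
Therefore $\|Q\|\le2\varepsilon\sqrt n\,\omega\to0$ and $\|Q\|_F^2\le2\varepsilon^2n^2\omega^3=2\varepsilon^2\theta^3$. Also
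\[
\mathbf C\succeq\operatorname{Cov}(x\mid v)=cI-H^\top H/\nu\succeq c'I,\qquad c':=c-\|\kappa\|_1^2/\nu>0 .
\]
Thus Lemma \ref{lem:two} applies with $z=\varepsilon\theta^{3/2}/c'$.

For (i), choose $\theta$ with $\Phi(-z)\ge1/3$ and take $r=\varepsilon\theta$. For (iii), center the construction at the given point and choose $2\varepsilon\theta>r$. By contiguity, $T_n-c=o_p(n^{-1/6})$ also under $P_+$. Hence $P_+(|T_n-c_+|>rn^{-1/6})\to1$.

For (ii), the set in question is contained in the union over $j\in\mathbb N$ of
\[
\Theta_j=\{(c,\kappa):P_{c,\kappa}(r_n|T_n-c|>j)\le\tfrac14\text{ for all }n\}.
\]
For fixed $n$ the Gaussian density is continuous in $(c,\kappa)$, so $\Theta_j$ is closed in $\Theta$ by Fatou's lemma. By (i) it has empty interior.
\end{proof}

The perturbation in this proof is a partial price adjustment. A fraction of order $n^{-1/6}$ of each price innovation is incorporated late, with a delay of order $n^{2/3}$ observations. Part (iii) applies to every estimator based on increments that attains $n^{-1/4}$ or $n^{-1/5}$ under \eqref{eq:classical}. No such estimator has locally uniform rate $n^{-1/6}$ once (II) is removed.

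\begin{rem}\label{rem:exo}
If one keeps {\rm(II)} and weakens {\rm(I)} to {\rm(N2)}, the minimax rate for estimators based on increments is $n^{-1/5}$. The upper bound is Lemma \ref{lem:block} with $m\asymp n^{2/5}$. For the lower bound take $H=0$, $\Sigma_\pm=(1\pm\delta)I$ and $\mathcal V_+=0$. Let $\mathcal V_-$ be the function $u\mapsto\min\{\nu,2\delta/(nu)\}$ of the matrix $D^\top D$. The two covariances differ by $(2\delta I-n\nu DD^\top)_+$. The eigenvalues of $DD^\top$ are $4\sin^2(\pi\ell/2n)$, so this difference has rank at most $C\sqrt{n\delta}$ and squared Frobenius norm at most $C\sqrt n\,\delta^{5/2}$. Lemma \ref{lem:two} now applies with $\delta\asymp n^{-1/5}$.
\end{rem}

\section{The extremal weight}

\subsection{Admissible pairs}

We call a pair $(g,F)$ of functions on $[0,\infty)$ \emph{admissible} if the following two conditions hold. First, $g$ is real and absolutely continuous, with
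\begin{equation}\label{eq:g}
\int_0^\infty g=1,\qquad|g(x)|\le C(1+x)^{-4},\qquad(1+x)g'\in L^2 .
\end{equation}
Second, $F$ is complex and integrable, with
\begin{equation}\label{eq:F}
\int_0^\infty xg(x)\sin(xt)\,dx=\Re\int_0^\infty F(x)e^{ixt}dx\qquad\text{for all }t\ge0 .
\end{equation}
For an admissible pair put
\[
\cc(g,F)=27\pi\|g\|_2^2\|F\|_1 .
\]
In Section 4, $g$ will weight the frequencies, $\|g\|_2^2$ will determine the variance, and $\|F\|_1$ will bound the bias. One can always take $F=-ixg$. However, \eqref{eq:F} is required only for $t\ge0$, because the noise cannot depend on future returns. This freedom lowers the constant.

\subsection{Solution of the extremal problem}

Equation \eqref{eq:y} has exactly one root in $(0,1)$. Indeed, the power series of $y^{-1}\tan(\pi y/2)-\frac\pi4(y+1)(y+2)$ has constant term zero, a negative linear coefficient and nonnegative higher coefficients, and its sum tends to $\infty$ as $y\uparrow1$. Put
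\[
\alpha=\sin\frac{\pi y}2,\qquad\beta=\cos\frac{\pi y}2,\qquad\tau=\frac\beta\alpha .
\]
Then \eqref{eq:y} reads $\tau y(y+1)(y+2)=4/\pi$.

\begin{prop}[Extremal weight and extremal filter]\label{prop:extremal}
There exist an admissible pair $(g,F)$ and a real absolutely continuous function $A\in L^1(0,\infty)$, with $w:=-A'\in L^2(0,\infty)$, such that
\begin{equation}\label{eq:contraction}
\Big|-\alpha+\int_0^\infty A(t)e^{-ixt}dt\Big|\le1\qquad(x\in\mathbb R)
\end{equation}
and
\begin{equation}\label{eq:duality}
\cc(g,F)=\frac{8A(0)^3}{\|w\|_2^2}=\cc .
\end{equation}
The weight is $g(x)\propto\beta(1+y)+x\operatorname{Im}a(ix)$, where $a(ix)$ is the boundary value of
\begin{equation}\label{eq:a}
a(s)=\Big(\frac\beta s-\alpha\Big)e^{-U(s)},\quad
U(s)=\frac1\pi\int_0^1\frac s{s^2+x^2}\log\Big(\alpha^2+\frac{\beta^2}{x^2}\Big)dx,\quad\Re s>0 .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: factorization.} Put
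\[
\rho(x)=\beta^2(1-x^2)_+,\qquad\bar\rho=\frac1{2\pi}\int_{\mathbb R}\rho=\frac{2\beta^2}{3\pi}.
\]
Then $x^2+\rho(x)=\max\{x^2,\alpha^2x^2+\beta^2\}$. The even function
\[
l(x)=\log\frac{x^2+\rho(x)}{x^2+1}
\]
belongs to $L^1(\mathbb R)$ and to the Sobolev space $W^{1,2}(\mathbb R)$. Its inverse Fourier transform $u$ therefore satisfies $(1+|t|)u\in L^2$, and hence $u\in L^1$. Let
\[
\tilde U(s)=\int_0^\infty u(t)e^{-st}dt=\frac1\pi\int_0^\infty\frac{s\,l(x)}{s^2+x^2}dx,\qquad
\Pi(s)=(1+s)e^{\tilde U(s)} .
\]
The function $\tilde U$ is analytic in $\Re s>0$, and bounded and continuous in $\Re s\ge0$. Its boundary function lies in $W^{1,2}$ and has real part $l/2$. Thus
\begin{equation}\label{eq:factor}
\Pi(ix)\Pi(-ix)=|\Pi(ix)|^2=x^2+\rho(x).
\end{equation}
We have $l=\log(1+\rho/x^2)-\log(1+x^{-2})$ and
\[
\frac1\pi\int_0^\infty\frac s{s^2+x^2}\log(1+x^{-2})\,dx=\log(1+1/s).
\]
It follows that $\Pi(s)=se^{U(s)}$ and $a(s)=(\beta-\alpha s)/\Pi(s)$. So $a$ is bounded and continuous in $\Re s\ge0$, and its boundary function is locally in $W^{1,2}$. By \eqref{eq:factor},
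\begin{equation}\label{eq:modulus}
|a(ix)|\le1\ \text{ on }\mathbb R,\qquad|a(ix)|=1\ \text{ on }[-1,1].
\end{equation}

\emph{Step 2: expansion at infinity.} The function $U$ extends to an odd analytic function in $|s|>1$, with $U(s)=U_1s^{-1}-U_3s^{-3}+\cdots$. The logarithm in \eqref{eq:a} vanishes at $x=1$ and has derivative $-2\tau^2/\{x(x^2+\tau^2)\}$. Integration by parts and $\arctan(1/\tau)=\pi y/2$ give
\[
U_1=\frac2\pi\int_0^1\frac{\tau^2dx}{x^2+\tau^2}=\tau y,\qquad
U_3=\frac2{3\pi}\int_0^1\frac{\tau^2x^2dx}{x^2+\tau^2}=\frac{2\tau^2}{3\pi}-\frac{\tau^3y}3 .
\]
Hence $a(s)=-\alpha+A_0s^{-1}-w_0s^{-2}+a_3s^{-3}+a_4s^{-4}+\cdots$ in $|s|>1$, with real coefficients
\begin{align*}
A_0&=\alpha(\tau+U_1)=\beta(1+y),\\
w_0&=\alpha(\tau U_1+U_1^2/2)=\beta\tau y(y+2)/2,\\
a_3&=\alpha\Big(\frac{\tau U_1^2}2+\frac{U_1^3}6-U_3\Big)
=\alpha\tau^2\Big(\frac{\tau y(y+1)(y+2)}6-\frac2{3\pi}\Big).
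\end{align*}
By the choice of $y$,
\begin{equation}\label{eq:a3}
a_3=0,\qquad A_0w_0=2\beta^2/\pi=3\bar\rho .
\end{equation}

\emph{Step 3: the functions $A$ and $g$.} Define
\[
G_1=a+\alpha,\qquad G_2=A_0-sG_1,\qquad G_3=w_0-sG_2 .
\]
These functions are bounded and analytic in $\Re s>0$. At infinity,
\[
G_1=O(s^{-1}),\qquad G_2=w_0s^{-1}-a_4s^{-3}+O(s^{-4}),\qquad G_3=O(s^{-2}).
\]
By the Paley--Wiener theorem they are the Laplace transforms of real functions $A,w,\psi\in L^2(0,\infty)$. Their definitions imply $A(t)=A_0-\int_0^tw$ and $w(t)=w_0-\int_0^t\psi$. In particular $A$ and $w$ vanish at infinity. The boundary function of $G_1$ lies in $W^{1,2}(\mathbb R)$, so $(1+t)A\in L^2$ and $A\in L^1$. Now \eqref{eq:contraction} is \eqref{eq:modulus}.

Put
\[
g(x)=\frac2{\pi w_0}\Re G_2(ix)=\frac2{\pi w_0}\int_0^\infty w(t)\cos(xt)\,dt .
\]
This function is locally in $W^{1,2}$. The expansion of $G_2$ gives $g=O(x^{-4})$ and $g'=O(x^{-5})$. By Fourier inversion, $w(t)=w_0\int_0^\infty g(x)\cos(xt)dx$. Hence \eqref{eq:g} holds, and
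\begin{equation}\label{eq:psi}
\|g\|_2^2=\frac{2\|w\|_2^2}{\pi w_0^2},\qquad\psi(t)=w_0\int_0^\infty xg(x)\sin(xt)\,dx,\qquad\psi(0)=0 .
\end{equation}

\emph{Step 4: the function $F$.} By \eqref{eq:factor}, for $s=ix$,
\[
\rho(x)a(s)-G_3(s)=(\beta-\alpha s)\Pi(-s)-\alpha s^2+A_0s-w_0=:\Xi(s).
\]
The function $\Xi$ is analytic in $\Re s<0$ and continuous up to the boundary. For $|s|>1$, the oddness of $U$ gives $\Pi(-s)=-s^2/\Pi(s)$. So there $\Xi=-G_3=O(s^{-2})$. Closing the contour to the left, we obtain $\int\Xi(ix)e^{ixt}dx=0$ for $t\ge0$. Consequently
\begin{equation}\label{eq:WH}
\psi(t)=\frac1{2\pi}\int_{\mathbb R}\rho(x)a(ix)e^{ixt}dx\qquad(t\ge0).
\end{equation}
Thus \eqref{eq:F} holds with $F(x)=\rho(x)a(ix)/(\pi w_0)$. By \eqref{eq:modulus}, $\|F\|_1=\bar\rho/w_0$.

\emph{Step 5: the constant.} By \eqref{eq:modulus}, \eqref{eq:WH}, Plancherel's identity and integration by parts,
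\[
\bar\rho=\frac1{2\pi}\int\rho(x)a(ix)\,\overline{\{-\alpha+G_1(ix)\}}\,dx
=-\alpha\psi(0)+\int_0^\infty\psi A=w_0A_0-\|w\|_2^2 .
\]
Together with \eqref{eq:a3} this gives $\|w\|_2^2=2\bar\rho$. Using \eqref{eq:psi} and $w_0=3\bar\rho/A_0$, we conclude that
\[
\cc(g,F)=\frac{108\bar\rho^{\,2}}{w_0^3}=\frac{4A_0^3}{\bar\rho}=\frac{8A_0^3}{\|w\|_2^2},
\qquad\frac{4A_0^3}{\bar\rho}=6\pi\beta(1+y)^3=\cc .\qedhere
\]
\end{proof}

\section{Sharp asymptotic minimaxity}

\subsection{The weighted estimator and the main theorems}

Let $K=\lfloor n^{1/12}\rfloor$, $N=\lfloor n/K\rfloor$, $h=N/n$, and
\[
m=hn^{1/3}=Nn^{-2/3}\asymp n^{1/4}.
\]
Block $j\in\{1,\dots,K\}$ starts at $k_0=(j-1)N$, that is, at time $s_j=(j-1)h$. Quantities from Section 2.2 computed on this block receive the index $j$.

Put $\hat\sigma_1=1$. For $j\ge2$, let $\hat\sigma_j^2$ be the average of $\bz_{j-1,\ell}^2$ over $1\le\ell\le m$, truncated to $[\Lambda^{-2},\Lambda^2]$. By (N1), $\hat\sigma_j$ is $\F_{s_j}$-measurable. For an admissible pair $(g,F)$ and $\mu,\theta>0$, define $g_\mu(x)=g(x/\mu)/\mu$ and
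\begin{equation}\label{eq:est}
p_\ell(\mu)=\int_{(\ell-1)/m}^{\ell/m}g_\mu(x)dx,\qquad
\hat V_n(\theta)=h\sum_{j=1}^K\sum_{\ell=1}^{N-1}p_\ell\big(\theta\hat\sigma_j^{3/2}\big)\,\bz_{j,\ell}^2 .
\end{equation}

To obtain locally uniform statements, we let the volatility vary with $n$.

\begin{assume}\label{ass:seq}
The drift $b$ is fixed. At stage $n$ the volatility is $\sigma^{(n)}$, and Assumptions \ref{ass:S} and \ref{ass:N} hold. There is a continuous adapted process $\sigma$ such that $\sup_t|\sigma_t^{(n)}-\sigma_t|\to0$ in probability.
\end{assume}

The case $\sigma^{(n)}=\sigma$ is included. Write $V_n=\int_0^1(\sigma^{(n)}_t)^2dt$ and $R=R(\sigma)$.

\begin{theorem}[Stable limit with a bounded bias]\label{thm:clt}
Let Assumption \ref{ass:seq} hold. Let $\hat\theta_n>0$ converge in probability to a random variable $\theta_*$ with values in a compact subset of $(0,\infty)$. Then $n^{1/6}(\hat V_n(\hat\theta_n)-V_n)=Z_n+B_n$, where
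\[
Z_n\xrightarrow{st.}\mathcal{MN}\big(0,\,2\|g\|_2^2R/\theta_*\big),\qquad
|B_n|\le2\pi\|F\|_1\sqrt\nu\,R\,\theta_*+o_p(1).
\]
\end{theorem}

Here $\xrightarrow{st.}$ denotes $\F$-stable convergence in law, and $\mathcal{MN}$ a law that is Gaussian conditionally on $\F$.

Let $\hat\nu_n$ be a positive statistic with $\hat\nu_n\to\nu$ in probability. If $\nu$ is a prescribed bound, take $\hat\nu_n=\nu$. If the noise is white, that is, $\E vv^\top=\nu I$, one may use the estimator $(2n)^{-1}\sum(\Delta Y_k)^2$ employed in \cite{Oka}. It remains consistent under endogeneity, by (N3) and Cauchy--Schwarz. For $z>0$ put $\hat R_n=h\sum_j\hat\sigma_j^{5/2}$ and
\begin{equation}\label{eq:tuning}
\hat\theta_n^3=\frac{z^2\|g\|_2^2}{8\pi^2\|F\|_1^2\,\hat\nu_n\hat R_n},\qquad
\hat r_n^3=\cc(g,F)\,z^2\sqrt{\hat\nu_n}\,\hat R_n^2,\qquad\hat V_n^*=\hat V_n(\hat\theta_n).
\end{equation}

\begin{theorem}[Feasible confidence intervals]\label{thm:ci}
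Under Assumption \ref{ass:seq}, $\hat r_n^3\to\cc(g,F)z^2\sqrt\nu R^2$ in probability, and for each choice of sign
\[
\limsup_n\PP\big(\pm(\hat V_n^*-V_n)>\hat r_nn^{-1/6}\big)\le\Phi(-z).
\]
The same holds with $\hat r_n$ replaced by its limit. For the pair of Proposition \ref{prop:extremal}, $\cc(g,F)=\cc$.
\end{theorem}

Since the sequence of noises is arbitrary, this bound is uniform over Assumption \ref{ass:N}. The next theorem shows that no estimator improves on it.

Let $\sigma^\circ:[0,1]\to(\Lambda^{-1},\Lambda)$ be continuous and deterministic. Let $\mathcal P_n(\delta)$ be the set of models that satisfy Assumptions \ref{ass:S} and \ref{ass:N}, with $b=0$ and $\sup_t|\sigma_t-\sigma^\circ_t|\le\delta$. Define
\[
\mathcal R_n(r,\delta)=\inf_{T}\sup_{\mathcal P_n(\delta)}
\max\big\{\PP(T-V>rn^{-1/6}),\ \PP(T-V<-rn^{-1/6})\big\},
\]
where the infimum is over all estimators.

\begin{theorem}[Exact local minimax risk]\label{thm:minimax}
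Let $z>0$ and $r^3=\cc\,z^2\sqrt\nu\,R(\sigma^\circ)^2$. Then
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(r,\delta)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(r,\delta)=\Phi(-z).
\]
The value is attained by $\hat V_n^*$ with the extremal pair and $\hat\nu_n=\nu$. The lower bound already holds for deterministic volatilities and serially independent Gaussian noises. If $\sigma^\circ$ is constant, it already holds for constant volatilities and i.i.d.\ Gaussian noises of variance at most $\nu$.
\end{theorem}

\begin{rem}
The triangular weight $g(x)=2(1-x)_+$ with $F=-ixg$ is admissible, and $\cc(g,F)=12\pi$. It gives a nonnegative estimator whose intervals exceed the optimal length by the factor $(12\pi/\cc)^{1/3}\approx1.045$.
\end{rem}

The following subsections contain the proofs.

\subsection{Convergence of the signal part}

Assumption \ref{ass:seq} is in force until the end of Section 4.4. Let $\theta$ range over a compact interval $\mathcal T\subset(0,\infty)$. Then $\mu_j:=\theta\hat\sigma_j^{3/2}$ ranges over a compact interval $\mathcal K\subset(0,\infty)$. By \eqref{eq:g}, uniformly in $\mu,\mu'\in\mathcal K$,
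\begin{equation}\label{eq:weights}
\begin{gathered}
|p_\ell(\mu)|\le\bar p_\ell:=\frac Cm\Big(1+\frac\ell m\Big)^{-4},\qquad
\sum_{\ell<N}p_\ell(\mu)=1+O(n^{-2}),\\
\TV(p(\mu))\le\frac Cm,\qquad m|p(\mu)|^2\to\frac{\|g\|_2^2}\mu,\\
m|p(\mu)-p(\mu')|^2\le\|g_\mu-g_{\mu'}\|_2^2\le C|\mu-\mu'|^2 .
\end{gathered}
\end{equation}
By the continuity of $\sigma$, bounded convergence and Lemma \ref{lem:block},
\begin{equation}\label{eq:pilot}
\delta_n:=\max_j\Big\|\sup_{t\in I_j}|\sigma_t^{(n)}-\sigma_{s_j}|\Big\|_4\to0,\qquad
\max_{j\ge2}\E|\hat\sigma_j-\sigma_{s_j}|\to0 .
\end{equation}
Inserting $\bz^2=\xi^2+2\xi\eta+\eta^2$ in \eqref{eq:est} gives the decomposition
\begin{equation}\label{eq:decomp}
\hat V_n(\theta)=\mathsf S_n(\theta)+\mathsf C_n(\theta)+\mathsf N_n(\theta)
\end{equation}
into signal, cross and pure-noise terms.

\begin{lemma}[Signal limit]\label{lem:signal}
For $\hat\theta_n$ as in Theorem \ref{thm:clt},
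\[
n^{1/6}(\mathsf S_n(\hat\theta_n)-V_n)\xrightarrow{st.}\mathcal{MN}(0,2\|g\|_2^2R/\theta_*).
\]
\end{lemma}

\begin{proof}
Choose $\mathcal T$ to contain the range of $\theta_*$ in its interior.

We first remove the drift, uniformly in $\theta$. By \eqref{eq:basic}, $h\sum_{j,\ell}\bar p_\ell(\xi^b_{j,\ell})^2\le Ch/m=Cn^{-1/3}$. Let $\bar b$ be the process that equals, on each block, the time average of $b$ over that block. Since $h\to0$, we have $\E\int_0^{Kh}(b-\bar b)^2dt\to0$. Also $|\int_If_\ell\,dt|\le\sqrt{2h}/\ell$. Write $b=\bar b+(b-\bar b)$, and apply Cauchy--Schwarz and Bessel's inequality to the second part. This gives
\[
h\sum_{j,\ell}\bar p_\ell\,\E|\xi^b_{j,\ell}\xi^\sigma_{j,\ell}|
\le C\frac{\log n}m+C\sqrt{\frac hm}\Big(\E\int_0^{Kh}(b-\bar b)^2dt\Big)^{1/2}=o(n^{-1/6}).
\]
Next apply \eqref{eq:ito} on each block. By \eqref{eq:diag} and \eqref{eq:weights}, the diagonal terms sum to $V_n+O(m^{-1}\log n+K/n)$. Hence, uniformly on $\mathcal T$,
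\[
n^{1/6}(\mathsf S_n(\theta)-V_n)=\mathcal Z_n(\theta)+o_p(1),\qquad
\mathcal Z_n(\theta):=n^{1/6}\sum_j\mathcal M_j(p(\mu_j);\sigma^{(n)},\sigma^{(n)}).
\]

The summands are martingale differences, and $n^{1/3}Kh^2/m\le1$. So \eqref{eq:M} and \eqref{eq:weights} give
\begin{equation}\label{eq:equi}
\E|\mathcal Z_n(\theta)-\mathcal Z_n(\theta')|^2\le C|\theta-\theta'|^2 .
\end{equation}
They also give $\|\mathcal Z_n(\theta)-\sum_j\Upsilon_j\|_2\le C\delta_n$ for fixed $\theta$, where
\[
\Upsilon_j=n^{1/6}h\,\sigma_{s_j}^2\sum_\ell p_\ell(\mu_j)(\zeta_{j,\ell}^2-1),\qquad
\zeta_{j,\ell}=\int_{I_j}f_{j,\ell}\,dW .
\]
Given $\F_{s_j}$, the $\zeta_{j,\ell}$ are independent standard Gaussian variables. Thus $\E[\Upsilon_j\mid\F_{s_j}]=0$ and $\sum_j\E[\Upsilon_j^4\mid\F_{s_j}]=O(h)$. By \eqref{eq:weights} and \eqref{eq:pilot}, for every $t$,
\[
\sum_{jh\le t}\E[\Upsilon_j^2\mid\F_{s_j}]=2h\sum_{jh\le t}\sigma_{s_j}^4\,m|p(\mu_j)|^2
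\xrightarrow{p}\frac{2\|g\|_2^2}\theta\int_0^t\sigma_s^{5/2}ds .
\]
The variable $\Upsilon_j$ is an even function of the Wiener increments on $I_j$, so it is conditionally uncorrelated with the increment of $W$ over $I_j$. It is a stochastic integral with respect to $W$, so it is also conditionally uncorrelated with the increment of any bounded martingale orthogonal to $W$. These are the hypotheses of the stable limit theorem for martingale difference arrays \cite[Theorem IX.7.28]{JS}. It gives $\mathcal Z_n(\theta)\xrightarrow{st.}\mathcal{MN}(0,2\|g\|_2^2R/\theta)$.

By stability, the same holds when $\theta$ is an $\F$-measurable random variable with finitely many values. By \eqref{eq:equi} and Kolmogorov's criterion, $(\mathcal Z_n)$ is tight in $C(\mathcal T)$. Rounding $\theta_*$ to a finite grid, and letting the mesh tend to zero after $n\to\infty$, completes the proof.
\end{proof}

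\subsection{The cross term}

The next lemma converts the nonanticipation property (N1) into a sharp bound.

\begin{lemma}[Causal bound]\label{lem:cross}
Let $\mathsf T_j(\mu)=n^{1/6}\sum_\ell p_\ell(\mu)\zeta_{j,\ell}\eta_{j,\ell}$. Uniformly over all noises satisfying Assumption \ref{ass:N},
\[
\max_j\E\sup_{\mu\in\mathcal K}\big(|\mathsf T_j(\mu)|-\pi\mu\sqrt\nu\,\|F\|_1\big)_+\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
All estimates below are uniform in $j$ and in the noise. We drop the index $j$ and number the observations from the start of the block.

\emph{Step 1: reduction to a smooth weight.} Put $\varphi_\mu(x)=xg_\mu(x)$. We have
\[
n^{1/6}\eta_\ell=-\frac{2N}m\sin\frac{\pi\ell}{2N}\;\tilde v_\ell,\qquad\E|\zeta_\ell\tilde v_\ell|\le\sqrt\nu .
\]
Since $g$ is continuous and $O(x^{-4})$, it follows that
\[
\E\sup_{\mu\in\mathcal K}\Big|\mathsf T(\mu)+\frac\pi m\sum_\ell\varphi_\mu(\ell/m)\zeta_\ell\tilde v_\ell\Big|\to0 .
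\]
For the same reason,
\[
\lim_{\delta\downarrow0}\limsup_n\frac1m\sum_\ell\sup_{|\mu-\mu'|\le\delta}|\varphi_\mu-\varphi_{\mu'}|(\ell/m)=0 .
\]
By taking a finite net in $\mathcal K$, it therefore suffices to treat a fixed $\mu$.

Given $\varepsilon>0$, choose a real $\varphi\in C_c^\infty(0,\infty)$ with $\|\varphi-\varphi_\mu\|_1\le\varepsilon$. Replacing $\varphi_\mu$ by $\varphi$ costs at most $\pi\sqrt\nu\,\varepsilon+o(1)$ in $L^1$. Put $F_1=F(\cdot/\mu)-i(\varphi-\varphi_\mu)$, so that $\|F_1\|_1\le\mu\|F\|_1+\varepsilon$. For $t\in\mathbb R$ let
\[
\check\varphi(t)=\int_0^\infty\varphi(x)\sin(xt)dx,\qquad\Psi(t)=\Re\int_0^\infty F_1(x)e^{ixt}dx .
\]
By \eqref{eq:F}, $\check\varphi=\Psi$ on $[0,\infty)$. It remains to prove that
\begin{equation}\label{eq:goal}
\E\big(|J|-\sqrt\nu\,\|F_1\|_1\big)_+\to0,\qquad J:=\frac1m\sum_\ell\varphi(\ell/m)\zeta_\ell\tilde v_\ell .
\end{equation}

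\emph{Step 2: the ends of the block.} Let $\omega=\pi m/N$, and let $e_q$ be $\sqrt n$ times the $q$-th Wiener increment of the block. Then $\zeta_\ell=\sqrt{2/N}\sum_q\sin(q\lambda_\ell)e_q$, and
\[
J=\frac1N\sum_{q=1}^{N-1}\sum_{k=0}^{N-1}
\Big\{\check\varphi_m\big(\omega(k+q+\tfrac12)\big)-\check\varphi_m\big(\omega(k-q+\tfrac12)\big)\Big\}e_qv_k .
\]
Here, by Poisson summation,
\begin{equation}\label{eq:poisson}
\check\varphi_m(t):=\frac1m\sum_{\ell\ge1}\varphi(\ell/m)\sin(\ell t/m)=\sum_{d\in\mathbb Z}\check\varphi(t+2\pi md).
\end{equation}
Changing all the coefficients in braces by $O(N^{-2})$ changes $J$ by $O(N^{-1})$ in $L^1$. Recall that $\check\varphi$ is a Schwartz function and that $m\asymp n^{1/4}$.

Consider the first coefficient. Its argument is at distance at least $\pi\sqrt m$ from $2\pi m\mathbb Z$, except on the two corners $\{k,q\le N/\sqrt m\}$ and $\{k,q\ge N-N/\sqrt m\}$. Outside these corners the coefficient is therefore $O(N^{-2})$. On a corner, use the first expression in \eqref{eq:poisson}. For each $\ell$ the double sum is the imaginary part of a product of an exponential sum in $e$ and one in $v$, each with at most $N/\sqrt m+1$ terms. By Cauchy--Schwarz and (N2), the corner contributes $O(m^{-1/2})$ in $L^1$.

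In the second coefficient the argument lies in $[-\pi m,\pi m]$, where $\check\varphi_m=\check\varphi+O(N^{-2})$. Hence
\[
J=-\frac1N\sum_{q,k}\check\varphi\big(\omega(k-q+\tfrac12)\big)e_qv_k+o_{L^1}(1).
\]

\emph{Step 3: future returns.} The difference $\check\varphi-\Psi$ contributes only when $k\le q-1$. By (N1), the corresponding sum is a martingale in $q$. By (N2),
\[
\E\Big|\frac1N\sum_qe_q\sum_{k<q}(\check\varphi-\Psi)\big(\omega(k-q+\tfrac12)\big)v_k\Big|^2
\le\frac\nu N\sum_{d=1}^N(\check\varphi-\Psi)^2\big(\omega(\tfrac12-d)\big).
\]
The function $\check\varphi-\Psi$ is bounded and vanishes at infinity, and $N\omega\to\infty$. So the right side tends to zero, and we may replace $\check\varphi$ by $\Psi$.

\emph{Step 4: the main term.} Put $\hat v(x)=N^{-1/2}\sum_kv_ke^{i\omega kx}$, and define $\hat e(x)$ likewise. Then
\[
\Big|\frac1N\sum_{q,k}\Psi\big(\omega(k-q+\tfrac12)\big)e_qv_k\Big|
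\le\int_0^\infty|F_1||\hat e||\hat v|
\le\frac{\sqrt\nu}2\int_0^\infty|F_1||\hat e|^2+\frac1{2\sqrt\nu}\int_0^\infty|F_1||\hat v|^2 .
\]
By (N2), the last integral has mean at most $\nu\|F_1\|_1$. It equals $v^\top Mv$ with
\[
M_{kk'}=\frac1N\int_0^\infty|F_1(x)|\cos(\omega(k-k')x)\,dx .
\]
The Riemann--Lebesgue lemma and $N\omega\to\infty$ imply $\|M\|_F\to0$. By (N3), the variance of the integral tends to zero. The same argument applies to the Gaussian vector $e$, with $1$ in place of $\nu$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Completion of the proof of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Take $Z_n=n^{1/6}(\mathsf S_n(\hat\theta_n)-V_n)$, whose limit is given by Lemma \ref{lem:signal}. By \eqref{eq:basic}, $\|\eta_{j,\ell}\|_2\le Cn^{-1/6}\ell/m$. Hence
\[
\E\sup_{\theta\in\mathcal T}|\mathsf N_n(\theta)|\le Cn^{-1/3}\sum_\ell\bar p_\ell(\ell/m)^2\le Cn^{-1/3}.
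\]
Since $\|\xi_{j,\ell}-\sigma_{s_j}\zeta_{j,\ell}\|_2\le\Lambda\sqrt h+\delta_n$, we also have
\[
\E\sup_{\theta\in\mathcal T}\Big|n^{1/6}\mathsf C_n(\theta)-2h\sum_j\sigma_{s_j}\mathsf T_j(\mu_j)\Big|\le C(\sqrt h+\delta_n)\to0 .
\]
Lemma \ref{lem:cross} now gives, uniformly on $\mathcal T$,
\[
n^{1/6}|\mathsf C_n(\theta)|\le2\pi\|F\|_1\sqrt\nu\;\theta\,h\sum_j\sigma_{s_j}\hat\sigma_j^{3/2}+o_p(1).
\]
By \eqref{eq:pilot}, $h\sum_j\sigma_{s_j}\hat\sigma_j^{3/2}\to R$ in probability. The theorem follows from \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}]
By \eqref{eq:pilot}, $\hat R_n\to R$ in probability. So Theorem \ref{thm:clt} applies to \eqref{eq:tuning}. Put
\[
\mathsf s^2=2\|g\|_2^2R/\theta_*,\qquad\mathsf b=2\pi\|F\|_1\sqrt\nu R\,\theta_* .
\]
The choice of $\hat\theta_n$ gives $z\mathsf s=2\mathsf b$. Therefore
\[
(\mathsf b+z\mathsf s)^3=\tfrac{27}4z^2\mathsf s^2\mathsf b=\cc(g,F)z^2\sqrt\nu R^2,
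\]
and $\hat r_n\to\mathsf b+z\mathsf s$ in probability. The event in the theorem implies $\pm Z_n/\mathsf s>z-o_p(1)$. By stable convergence, $Z_n/\mathsf s$ is asymptotically standard normal.
\end{proof}

This also proves the upper bound in Theorem \ref{thm:minimax}. Indeed, suppose that it failed for $\hat V_n^*$. There would then be $n_j\to\infty$, radii tending to zero, and models in the corresponding sets $\mathcal P_{n_j}$ along which one of the error probabilities stays above $\Phi(-z)+\varepsilon$. Completed by noiseless models with volatility $\sigma^\circ$ for the other $n$, these models satisfy Assumption \ref{ass:seq} with limit $\sigma^\circ$. This contradicts Theorem \ref{thm:ci}.

\subsection{The least favourable noise}

We now prove the lower bound in Theorem \ref{thm:minimax}. Let $A$ and $w$ be as in Proposition \ref{prop:extremal}. For $\omega>0$ put
\[
\kappa_d(\omega)=\int_{\omega d}^{\omega(d+1)}A(t)\,dt,\qquad d\ge0 .
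\]

\begin{lemma}[Discretized filter]\label{lem:filter}
As $\omega\downarrow0$, we have $\kappa_0(\omega)/\omega\to A(0)$ and
\begin{equation}\label{eq:symbol}
\sup_{|\lambda|\le\pi}\Big|-\alpha+\sum_{d\ge0}\kappa_d(\omega)e^{-id\lambda}\Big|\le1+o(1).
\end{equation}
Moreover, for every integer $d_0\ge0$,
\begin{equation}\label{eq:increments}
\sum_{d>d_0}(\kappa_{d-1}-\kappa_d)^2\le\omega^3\int_{\omega d_0}^\infty w^2,\qquad
\sum_{d=1}^{d_0}|\kappa_{d-1}-\kappa_d|\le\omega\int_0^{\omega(d_0+1)}|w| .
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from the continuity of $A$. The series in \eqref{eq:symbol} differs from $\int_0^\infty A(t)e^{-it\lambda/\omega}dt$ by at most $|\lambda|\|A\|_1$. For $|\lambda|\le\varepsilon$, the modulus is therefore at most $1+\varepsilon\|A\|_1$, by \eqref{eq:contraction}. For $\varepsilon\le|\lambda|\le\pi$ the series tends to zero uniformly, because
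\[
\Big|(1-e^{-i\lambda})\sum_d\kappa_de^{-id\lambda}\Big|\le|\kappa_0|+\int_0^\infty|A(t+\omega)-A(t)|dt\to0 .
\]
As $\alpha<1$, this proves \eqref{eq:symbol}. Finally,
\[
\kappa_{d-1}-\kappa_d=\int_{\omega(d-1)}^{\omega d}\int_0^\omega w(t+u)\,du\,dt,
\]
and \eqref{eq:increments} follows by Cauchy--Schwarz and the triangle inequality.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:minimax}]
Fix $\delta>0$ and $z'>z$. It suffices to show that $\liminf_n\mathcal R_n(r,\delta)\ge\Phi(-z')$.

\emph{Step 1: choice of parameters.} Let $\sigma$ be a step function with values in $(\Lambda^{-1},\Lambda)$ and $\sup|\sigma-\sigma^\circ|\le\delta/2$. Let $\chi:[0,1]\to[0,1]$ be Lipschitz and vanish near the jumps of $\sigma$. Let $\varepsilon\in(0,1)$. Define $\theta$ and the Lipschitz function $\gamma$ by
\[
\nu\theta^3\|w\|_2^2R(\sigma)=z'^2,\qquad\gamma=(1-\varepsilon)\sqrt\nu\,\sigma\chi,
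\]
and put $r'=2A(0)\,\theta\int_0^1\gamma\sigma^{3/2}dt$. As $\sigma\to\sigma^\circ$ uniformly, $\int\chi\to1$ and $\varepsilon\to0$, identity \eqref{eq:duality} gives
\[
r'^3\longrightarrow\frac{8A(0)^3}{\|w\|_2^2}z'^2\sqrt\nu R(\sigma^\circ)^2=\cc\,z'^2\sqrt\nu R(\sigma^\circ)^2>r^3 .
\]
We fix $\sigma,\chi,\varepsilon$ so that $r'>r$. If $\sigma^\circ$ is constant, we take $\sigma=\sigma^\circ$ and $\chi=1$.

\emph{Step 2: the two models.} Write $\sigma_k=\sigma(t_k)$, $\gamma_k=\gamma(t_k)$ and $\omega_k=\theta\sigma_k^{3/2}n^{-2/3}$. Let $\Sigma=\diag(\sigma_k^2)_{k=1}^{n-1}$ and $\Gamma=\diag(\gamma_k)_{k=0}^{n-1}$. Define $H$ and the diagonal matrix $E$ by
\begin{align*}
H_{kq}&=\gamma_q\big\{-\alpha\mathbf 1_{\{k=q\}}+\kappa_{k-q}(\omega_q)\mathbf 1_{\{k\ge q\}}\big\},\\
E_{kk}&=2\sqrt n\,\gamma_k\kappa_0(\omega_k)-\alpha\sqrt n\,(\gamma_k-\gamma_{k-1}).
\end{align*}
Consider the models of Section \ref{sec:gauss} with
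\[
\Sigma_\pm=\Sigma\pm E,\qquad\mathcal V_\pm=(1-\varepsilon)\nu I\mp\alpha n^{-1/2}\Gamma,\qquad H_\pm=\mp H .
\]
We have $n^{1/6}E_{kk}=2A(0)\theta\gamma_k\sigma_k^{3/2}+o(1)$ uniformly in $k$. Hence the integrated volatilities satisfy
\begin{equation}\label{eq:sep}
n^{1/6}(V_+-V_-)\to2r'>2r .
\end{equation}

We verify \eqref{eq:feasible}. Suppose that $\gamma_q\ne0$ and that $t_k>t_q$ lies in a different step of $\sigma$. Then $k-q\ge c_0n$ for a constant $c_0>0$. Since $A\in L^1$ and $n\omega_q\to\infty$, these entries form a matrix of norm $o(1)$. The remaining entries of $H\Sigma^{-1/2}$ form a block-diagonal matrix. Each block is $(1-\varepsilon)\sqrt\nu$ times the product of a Toeplitz matrix with the symbol in \eqref{eq:symbol} and the contraction $\diag(\chi(t_q))$. Hence
\[
\|H\Sigma_\pm^{-1}H^\top\|\le(1-\varepsilon)^2\nu+o(1),
\]
and \eqref{eq:feasible} holds for large $n$.

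The noises are serially independent and Gaussian, with variances at most $\nu$. Thus both models belong to $\mathcal P_n(\delta)$ for large $n$. If $\sigma^\circ$ is constant, $\Sigma_\pm$ and $\mathcal V_\pm$ are multiples of the identity.

\emph{Step 3: the distance between the models.} By \eqref{eq:cov}, the covariances are $\mathbf C\pm Q$ with
\begin{align*}
\mathbf C&=\Sigma+(1-\varepsilon)\nu nDD^\top\succeq\Sigma,\\
Q&=E-\alpha\sqrt n\,D\Gamma D^\top-\sqrt n\,(DH+H^\top D^\top).
\end{align*}
The matrix $D\Gamma D^\top$ is tridiagonal, with entry $\gamma_k+\gamma_{k-1}$ at $(k,k)$ and $-\gamma_k$ at $(k+1,k)$. The term $-\alpha\gamma_q\mathbf 1_{\{k=q\}}$ of $H$ contributes to $DH+H^\top D^\top$ the entry $-2\alpha\gamma_k$ at $(k,k)$ and $\alpha\gamma_k$ at $(k+1,k)$. The off-diagonal terms involving $\alpha$ therefore cancel in $Q$, and the diagonal cancels by the choice of $E$. We are left with
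\[
Q_{qq}=0,\qquad Q_{q+d,q}=Q_{q,q+d}=\sqrt n\,\gamma_q\{\kappa_{d-1}(\omega_q)-\kappa_d(\omega_q)\}\quad(d\ge1).
\]
The $\omega_q$ take a bounded number of values. Bounding row sums by the second inequality in \eqref{eq:increments}, we get
\[
\|Q\|\le Cn^{-1/6}\int_0^{Cn^{1/3}}|w|\longrightarrow0,
\]
because $w\in L^2$ implies $\int_0^T|w|=o(\sqrt T)$. By the first inequality in \eqref{eq:increments}, the entries linking different steps of $\sigma$ contribute $o(1)$ to $\|Q\|_F^2$. For the other entries, $\sigma_{q+d}=\sigma_q$ and $\gamma_q^2\le\nu\sigma_q^2$. Therefore
\[
\|\Sigma^{-1/2}Q\Sigma^{-1/2}\|_F^2\le2n\nu\|w\|_2^2\sum_q\frac{\omega_q^3}{\sigma_q^2}+o(1)
\longrightarrow2\nu\theta^3\|w\|_2^2R(\sigma)=2z'^2 .
\]
Lemma \ref{lem:two} and \eqref{eq:sep} give $\liminf_n\mathcal R_n(r,\delta)\ge\Phi(-z')$. Letting $z'\downarrow z$ completes the proof.
\end{proof}

\section{Conclusion}

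The rate $n^{-1/4}$ depends on restrictions on the joint law of noise and price, and not only on the law of the noise. If the noise may depend freely on the past, the optimal rate is $n^{-1/6}$, even for i.i.d.\ Gaussian noise of known variance. The initial-noise-adjusted SIML estimator attains this rate without bias correction. With the weight of Proposition \ref{prop:extremal} and a local bandwidth proportional to $\sigma_t^{3/2}$, it also attains the exact local minimax bound. In that bound $\int\sigma^{5/2}$ takes the role played by $\int\sigma^3$ under independence.

The exact constant has been obtained for one continuous asset, equidistant observations and the equal-tailed criterion of Theorem \ref{thm:minimax}. Its lower bound uses perturbations of the noise variance of order $n^{-1/2}$. We have not determined the constant when that variance is known exactly, or the constant for squared-error loss.

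\begin{thebibliography}{99}

\bibitem{ANW} J. Akahori, R. Namba and A. Watanabe. Volatility estimation from a view point of entropy. arXiv:2410.15307, 2024.

\bibitem{AB} R. Altmeyer and M. Bibinger. Functional stable limit theorems for quasi-efficient spectral covolatility estimators. \emph{Stochastic Process. Appl.} 125, 2015.

\bibitem{AM} Y. Amihud and H. Mendelson. Trading mechanisms and stock returns: an empirical investigation. \emph{J. Finance} 42, 1987.

\bibitem{AK} T. B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica} 86, 2018.

\bibitem{BHLS} O. E. Barndorff-Nielsen, P. R. Hansen, A. Lunde and N. Shephard. Multivariate realised kernels: consistent positive semi-definite estimators of the covariation of equity prices with noise and non-synchronous trading. \emph{J. Econometrics} 162, 2011.

\bibitem{CM} R. Y. Chen and P. A. Mykland. Model-free approaches to discern non-stationary microstructure noise and time-varying liquidity in high-frequency data. arXiv:1512.06159, 2015.

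\bibitem{DS} F. X. Diebold and G. Strasser. On the correlation structure of microstructure noise: a financial economic approach. \emph{Rev. Econ. Stud.} 80, 2013.

\bibitem{Donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.

\bibitem{Duren} P. L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{GJ} A. Gloter and J. Jacod. Diffusions with measurement errors. I. Local asymptotic normality; II. Optimal estimators. \emph{ESAIM Probab. Stat.} 5, 2001.

\bibitem{HL} P. R. Hansen and A. Lunde. Realized variance and market microstructure noise. \emph{J. Bus. Econom. Statist.} 24, 2006.

\bibitem{Huber} P. J. Huber. Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 1968.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

\bibitem{KL} I. Kalnina and O. Linton. Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error. \emph{J. Econometrics} 147, 2008.

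\bibitem{KSK} N. Kunitomo, S. Sato and D. Kurisu. \emph{Separating Information Maximum Likelihood Method for High-Frequency Financial Data}. Springer, 2018.

\bibitem{Oka} R. Okamoto. Limit theorems and bias correction for the initial-noise-adjusted SIML estimator. arXiv:2611.20543, 2026.

\bibitem{Reiss} M. Rei\ss. Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39, 2011.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Var} R. T. Varneskov. Estimating the quadratic variation spectrum of noisy asset prices using generalized flat-top realized kernels. \emph{Econometric Theory} 33, 2017.

\bibitem{ZMA} L. Zhang, P. A. Mykland and Y. A\"it-Sahalia. A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{J. Amer. Statist. Assoc.} 100, 2005.

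\end{thebibliography}

\end{document}
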